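\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[VQR with proportionally many covariates]{Vector quantile regression with proportionally many covariates: Limit problem, duality and Gaussian case}
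\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what vector quantile regression (VQR) computes when the number of covariates is a fraction $\kappa\in(0,1)$ of the sample size. The empirical value, with or without entropic regularization, converges to the value of a new transport problem. In that problem each observation receives a random distribution of ranks, and Gaussian noise independent of the signal must explain a fraction $\kappa$ of the variance of every rank score. The problem has a dual of the same form, with $1-\kappa$ in place of $\kappa$. The result allows misspecification, non-Gaussian covariates, and any reference measure with a second moment. For entropic VQR we also prove that the fitted ranks and dual potentials converge, and we find the exact size of the estimation error. For Gaussian data with many responses, we solve the unregularized limit problem in closed form.
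\end{abstract}
\maketitle

\section{Introduction}
\subsection{Overview}
Vector quantile regression (VQR) \cite{CCG16,CCG17} assigns multivariate ranks to responses while adjusting linearly for covariates. Fix a centered reference measure $\mu$ on $\R^{d_y}$ and data $(X_i,Y_i)\in\R^{d_x+d_y}$, $i\le n$. VQR gives observation $i$ a probability distribution of ranks $\rho_i$ by solving
\begin{equation}\label{eq:emp}
\sT_n^\varepsilon:=\inf\left\{\frac1n\sum_{i=1}^n\Big(\int c(u,Y_i)\,d\rho_i(u)+\varepsilon\KL{\rho_i}{\mu}\Big):\ \sum_{i=1}^n\binom{1}{X_i}(\rho_i-\mu)=0\right\}.
\end{equation}
The constraint says that, in the sample, the rank has law $\mu$ and the covariates are mean-independent of it. We use $c(u,y):=-\langle u,y\rangle$, which has the same optimizers as the quadratic cost. The case $\varepsilon>0$ is entropic VQR \cite{CCDG22}. The multipliers of the constraint are an intercept potential and a slope potential, whose derivatives give the regression coefficients.

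Kato and Wang \cite{KW26a} developed the duality theory of the population entropic problem and solved it for Gaussian marginals. One would like to know whether that solution describes the fit to a sample. At every rank $u$, problem (\ref{eq:emp}) places $d_x+1$ constraints on $n$ weights, so the ratio $d_x/n$ should matter. We answer the question in the regime $d_x/n\to\kappa\in(0,1)$.

The answer is that the sample solves a different transport problem. Suppose that, apart from an arbitrary linear location effect, the response depends on the covariates through a fixed number of indices $S$. In the limit, the remaining constraints are replaced by one condition on the rank distribution $\rho$ of a typical observation:
\begin{quote}
There is Gaussian noise, independent of $(S,Y)$, such that every score $\int\varphi\,d\rho$ has $R^2\ge\kappa$ in its linear regression on that noise.
\end{quote}
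Theorem \ref{thm:value} shows that $\sT_n^\varepsilon$ converges to the optimal cost under this condition, for every $\varepsilon\ge0$. It also proves strong duality. The dual variable is a random potential with $R^2\ge1-\kappa$. The limit does not depend on the law of the remaining covariates, and no smoothness or correct specification is assumed.

For $\varepsilon>0$, Theorem \ref{thm:fit} describes the fit itself. The ranks and the potentials converge. The limiting coupling has the exponential form found in \cite{KW26a}, with an additional random field in the exponent, and this field determines the squared error of the slopes. Outside a trivial case, the fit is inconsistent for every $\kappa>0$. At $\varepsilon=0$ we prove convergence of the value, but we do not prove that the optimizers converge.

Theorem \ref{thm:gauss} solves the unregularized limit problem for Gaussian data with many responses. For isotropic errors, the correlation between fitted and true ranks is asymptotic to $\sg(\kappa)/\sqrt{d_y}$, with $\sg$ explicit.

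\subsection{Related literature}
Duality and algorithms for entropic VQR are studied in \cite{KW26a,KW26b,CMS25}. Finite-sample bounds for regularized transport, such as those of \cite{GNS26}, concern problems without covariates. We know of no earlier result for VQR in the proportional regime.

For scalar regression this regime is well understood \cite{EBBLY13,DM16,EK18,TAH18}, and \cite{BMWX21} treats quantile regression at a single level. For one score, our $R^2$ condition is the one that comes from Gordon's comparison inequality \cite{G88}; see also \cite{MZ22}. That inequality does not directly apply when several vectors are constrained by the same design matrix. For a \emph{fixed finite} number of outputs and Gaussian designs, fixed-point equations were obtained in \cite{L21,AMS25}. The closest work is \cite{AMS25}, which also gives a variational characterization for smooth convex losses, related to the finite-dimensional case of our dual. Universality for finitely many outputs is studied in \cite{MS22}.

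VQR has a continuum of coupled outputs and no penalty on the coefficients, and at $\varepsilon=0$ it is a linear program. We approximate it by smooth problems with finitely many outputs. Their analysis (Proposition \ref{prop:cavity}) follows the leave-one-out method of \cite{EBBLY13,EK18} and leads to equations of the known type; we include the proof because our assumptions differ. What is new is the limiting transport problem, its duality, and the resulting limit theory for VQR. The duality rests on a coupling lemma (Lemma \ref{lem:couple}) that holds for any number of outputs and uses the singular value argument behind Gelbrich's bound \cite{Ge90}.

\subsection{Organization}
Section \ref{sec:limit} states the limit theory, and Section \ref{sec:gauss} treats Gaussian data. The proofs are in Sections \ref{sec:proof} and \ref{sec:proofgauss}.

\subsection{Notation}
We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_\op$ for operator norms, and $\|\zeta\|_r:=\E[|\zeta|^r]^{1/r}$ for random variables. The symbol $\E_n$ denotes the average over $i\le n$, and $\mathsf W_2$ is the $2$-Wasserstein distance. A \emph{Gaussian space} is a closed linear subspace of $L^2(\Prob)$ consisting of centered, jointly Gaussian variables. The orthogonal projection onto such a space $\calG$ is $P_\calG$.

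\section{Limit theory for VQR and entropic VQR}\label{sec:limit}
\subsection{The model}
The following assumption is in force throughout.

\begin{assumption}\label{asmp}
(i) The measure $\mu$ has mean zero and a finite second moment.
(ii) The data are i.i.d.\ copies of $(X,Y)$ with $X=(S,\xi)\in\R^{s+p}$. The law $\nu$ of $Z:=(S,Y)$ does not depend on $n$ and has finite second moments, with $\E[S]=0$ and $\E[SS^\top]$ invertible. The case $s=0$ is allowed.
(iii) The vector $\xi$ is independent of $Z$. Its coordinates are independent, with mean zero and variance one, and their densities and sub-Gaussian norms are bounded by a constant.
(iv) $p/n\to\kappa\in(0,1)$.
\end{assumption}

\begin{remark}\label{rem:model}
The feasible set in (\ref{eq:emp}) is unchanged by invertible affine maps of $X$. On that set, the objective is unchanged when $Y_i$ is replaced by $Y_i+B^\top X_i$, for any matrix $B$. Hence the results apply to responses of the form
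\[
B^\top X+F(A^\top X,\text{noise}),
\]
where, for example, $X$ is Gaussian with any nonsingular covariance, $B$ is arbitrary, and the $s$ indices $A^\top X$ have a fixed law. The function $F$ can produce heteroskedasticity and misspecification. The analyst need not know $A$, $B$ or $F$.
\end{remark}

Since $\xi$ is independent of $Z$, the population problem for $(X,Y)$ reduces to that for $(S,Y)$. We denote its value by $\sT^\varepsilon(\mu,\nu)$.

\subsection{The limit problem and its dual}
\begin{definition}
Let $t\in(0,1)$. A family of square integrable variables, defined on a common probability space with $Z\sim\nu$, is \emph{$t$-Gaussian} if there is a Gaussian space $\calG$, independent of $Z$, such that
\begin{equation}\label{eq:R2}
\|P_\calG\zeta\|_2^2\ge t\|\zeta\|_2^2\quad\text{for every $\zeta$ in the linear span of the family.}
\end{equation}
\end{definition}

Call a random probability measure $\rho$ on $\R^{d_y}$ \emph{admissible} if $\E[\rho]=\mu$, $\E[S\rho]=0$, and the family $\{\int\varphi\,d(\rho-\mu):\varphi\in L^2(\mu)\}$ is $\kappa$-Gaussian. The limit problem is
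\begin{equation}\label{eq:primal}
\sT^\varepsilon(\kappa):=\inf_{\rho\text{ admissible}}I^\varepsilon(\rho),\qquad I^\varepsilon(\rho):=\E\Big[\int c(u,Y)\,d\rho(u)+\varepsilon\KL{\rho}{\mu}\Big].
\end{equation}
A \emph{dual field} is a random function
\[
\Psi(u)=f(u)+\langle g(u),S\rangle+V(u).
\]
Here $f$ is real-valued and $\mu$-integrable, $g$ and the random function $V$ are constant on the cells of a fixed finite Borel partition, and the family $\{V(u)\}$ is $(1-\kappa)$-Gaussian. Put
\[
h_\Psi:=-\varepsilon\log\int e^{(\Psi(u)-c(u,Y))/\varepsilon}\,d\mu(u)\ \ (\varepsilon>0),\qquad h_\Psi:=\inf_u\{c(u,Y)-\Psi(u)\}\ \ (\varepsilon=0).
\]
Jensen's inequality gives $\int\Psi\,d\mu+h_\Psi\le0$, so we may define
\[
\sD^\varepsilon(\kappa):=\sup_{\Psi}D^\varepsilon(\Psi),\qquad D^\varepsilon(\Psi):=\E\Big[\int\Psi\,d\mu+h_\Psi\Big].
\]
In both problems the probability space may vary with the candidate.

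\begin{theorem}[Limit value and strong duality]\label{thm:value}
For every $\varepsilon\ge0$,
\[
\sT_n^\varepsilon\longrightarrow\sT^\varepsilon(\kappa)=\sD^\varepsilon(\kappa)\quad\text{in probability}.
\]
The infimum in (\ref{eq:primal}) is attained by some $\rho$ for which (\ref{eq:R2}), with $t=\kappa$, is an equality for every score.
\end{theorem}

At $\varepsilon=0$ the value measures the error of the fitted ranks. For instance, let $s=0$ and let $\phi$ be a Brenier potential from $\mu$ to the law of $Y$. For any optimizer $(\hat\rho_i)$ of (\ref{eq:emp}), the mean Bregman error $\E_n\int\{\phi(u)+\phi^*(Y_i)-\langle u,Y_i\rangle\}\,d\hat\rho_i(u)$ converges to $\sT^0(\kappa)-\sT^0(\mu,\nu)$.

\subsection{Ranks and dual potentials}
Let $\varepsilon>0$. With probability tending to one, the sample covariance of $X$ is invertible (Lemma \ref{lem:design}). Theorem 2.1 and Proposition 2.3 of \cite{KW26a}, applied to the empirical law with $X$ centered, then show that the optimizer of (\ref{eq:emp}) has densities
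\begin{equation}\label{eq:fit}
\hat r_i(u):=\frac{d\hat\rho_i}{d\mu}(u)=e^{\frac1\varepsilon(\hat f(u)+\langle\hat g_S(u),S_i\rangle+\langle\hat g_\xi(u),\xi_i\rangle+\hat h_i-c(u,Y_i))}.
\end{equation}
The potentials $\hat f,\hat g_S,\hat g_\xi$ are $\mu$-integrable, and they are unique once normalized to have $\mu$-integral zero. The population counterpart of $\hat g_\xi$ is zero, so $\hat g_\xi$ is pure estimation error.

\begin{theorem}[Convergence of the fit]\label{thm:fit}
Let $\varepsilon>0$. All minimizers of (\ref{eq:primal}) give the same law to $(Z,\rho)$. There are $f\in L^1(\mu)$, $g\in L^1(\mu;\R^s)$ and a random element $V$ of $L^1(\mu)$ such that the probability density
\begin{equation}\label{eq:density}
r(u)\ \propto\ e^{\frac1\varepsilon(f(u)+\langle g(u),S\rangle+V(u)-c(u,Y))}
\end{equation}
defines a minimizer $\rho=r\mu$, and the following hold, with all limits in probability.
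\begin{enumerate}
\item[(i)] $\hat f\to f$ and $\hat g_S\to g$ in $L^1(\mu)$.
\item[(ii)] The empirical law of $(Z_i,\hat r_i,\langle\hat g_\xi,\xi_i\rangle)$ converges weakly to the law of $(Z,r,V)$ on $\R^{s+d_y}\times L^1(\mu)\times L^1(\mu)$.
\item[(iii)] For bounded measurable $\varphi$, the variable $V_\varphi:=\int\varphi V\,d\mu$ is square integrable and orthogonal to $1$ and $S$. The vector $\hat\beta_\varphi:=\int\varphi\hat g_\xi\,d\mu\in\R^p$ satisfies
\[
\|\hat\beta_\varphi\|^2\to\frac{\E[V_\varphi^2]}{1-\kappa},\qquad\max_{j\le p}|\hat\beta_{\varphi,j}|\to0.
\]
\end{enumerate}
\end{theorem}

Thus the solution of (\ref{eq:primal}) determines all these limits. Center $\varepsilon\log r+c(\cdot,Y)$ under $\mu$ and regress it on $(1,S)$: the coefficients are $(f,g)$ and the residual is $V$. By (iii) and Lyapunov's theorem, the error $\langle\hat\beta_\varphi,\xi_0\rangle$ at a new observation is asymptotically $\mathcal N(0,\E[V_\varphi^2]/(1-\kappa))$.

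\begin{corollary}[Inconsistency]\label{cor}
(i) If $\varepsilon>0$ and $\mu\otimes\nu$ does not solve the population problem, then $\sT^\varepsilon(\kappa)>\sT^\varepsilon(\mu,\nu)$, and $V$ is not almost surely zero.
(ii) Every admissible $\rho$ has a density $r$ with $\E\int r^2\,d\mu\le C_\kappa$, where $C_\kappa$ depends only on $\kappa$. Hence $\sT^0(\kappa)>\sT^0(\mu,\nu)$ unless some population optimizer is absolutely continuous with respect to $\mu\otimes\nu$.
\end{corollary}

\section{Gaussian case}\label{sec:gauss}
Let $\mu=\mathcal N(0,I_{d_y})$ and let the data be nondegenerate and jointly Gaussian, as in \cite[Section 3]{KW26a}. By Remark \ref{rem:model} we may take $s=0$ and $Y\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is the conditional covariance of the response. The population value is $\sT^0(\mu,\nu)=-\tr\Sigma^{1/2}$.

Let $N$ be standard normal, choose $\tau$ with $\Prob(N>\tau)=\kappa$, and set
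\[
m_+:=\E[(N-\tau)^+],\qquad m_-:=\E[(\tau-N)^+],\qquad\sg(\kappa):=\sqrt{\kappa\,m_-/m_+}.
\]

\begin{theorem}[Closed form]\label{thm:gauss}
For every $d_y$ and $\Sigma$, we have $-\sT^0(\kappa)\le\sg(\kappa)\sqrt{\tr\Sigma}$. For fixed $\kappa$,
\[
\frac{-\sT^0(\kappa)}{\sqrt{\tr\Sigma}}\longrightarrow\sg(\kappa)\qquad\text{as}\quad\frac{\tr\Sigma}{\|\Sigma\|_\op}\to\infty.
\]
\end{theorem}

When $\Sigma=I_{d_y}$, the true rank is $Y$, and $-\sT^0(\kappa)/d_y$ is the average correlation between its coordinates and those of the fitted rank. At $\kappa=1/2$ this correlation is asymptotic to $(2d_y)^{-1/2}$.

\begin{remark}
The Gaussian coupling of \cite[Theorem 3.1]{KW26a} has $\E\langle U,Y\rangle=\tr\Lambda_\varepsilon$ and relative entropy $\frac12\log\det(I+\Lambda_\varepsilon/\varepsilon)$, where $\Lambda_\varepsilon=(\Sigma+\varepsilon^2I/4)^{1/2}-\varepsilon I/2$. If $\tr\Sigma=1$ and $\|\Sigma\|_\op\to0$, these tend to $1/\varepsilon$ and $1/(2\varepsilon^2)$. Also $\sg(\kappa)\sim\sqrt{2\log(1/\kappa)}$ as $\kappa\to0$. In this iterated limit, the covariates weaken the unregularized fit as much as an entropic penalty that holds the relative entropy at $\log(n/d_x)$.
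\end{remark}

\section{Proofs for Section \ref{sec:limit}}\label{sec:proof}
\subsection{Weak duality}
In the sample, rank scores are orthogonal to fitted potentials. The next lemma is the substitute for this fact in the limit.

\begin{lemma}\label{lem:couple}
Let $W\in\R^k$ be $\kappa$-Gaussian and $V\in\R^k$ be $(1-\kappa)$-Gaussian, each with its own copy of $Z$. There is a coupling under which the two copies of $Z$ agree and $\E\langle V,W\rangle\ge0$.
\end{lemma}

\begin{proof}
Put $\gamma:=\sqrt{(1-\kappa)/\kappa}$. After adding independent normal variables if necessary, write $P_\calG W=MG$ with $G\sim\mathcal N(0,I_k)$ independent of $Z$. The residual $W-MG$ is orthogonal to $G$. By (\ref{eq:R2}), its second moment matrix is at most $\gamma^2MM^\top$, so it lies in the range of $M$. Applying the pseudoinverse of $M$ gives
\[
W=M(G+\gamma a),\qquad\E[aG^\top]=0,\quad\E[aa^\top]\preceq I_k.
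\]
In the same way, $V=M'(G'+b/\gamma)$ with $\E[bG'^\top]=0$ and $\E[bb^\top]\preceq I_k$. Rotating $(G,a)$ and $(G',b)$, we may assume that $M^\top M'$ is diagonal with entries $\sigma_j\ge0$. The pairs $(Z,G)$ and $(Z,G')$ have the same law, so we can glue the two systems along them. Then
\[
\E\langle V,W\rangle=\sum_j\sigma_j\E[(G_j+\gamma a_j)(G_j+b_j/\gamma)]=\sum_j\sigma_j(1+\E[a_jb_j])\ge0.\qedhere
\]
\end{proof}

For $\varepsilon>0$ and finite $h_\Psi$, let $\rho_\Psi$ have $\mu$-density $e^{(\Psi+h_\Psi-c)/\varepsilon}$. Taking logarithms gives the Gibbs identity
\begin{equation}\label{eq:gibbs}
\int c\,d\rho+\varepsilon\KL{\rho}{\mu}=\int\Psi\,d\mu+h_\Psi+\int\Psi\,d(\rho-\mu)+\varepsilon\KL{\rho}{\rho_\Psi}.
\end{equation}
For $\varepsilon=0$ it holds with ``$\ge$'' and without the last term.

Let $\rho$ be admissible, and let $\Psi$ be a dual field with cells $A_j$ and $D^\varepsilon(\Psi)>-\infty$. Apply Lemma \ref{lem:couple} to $W_j=(\rho-\mu)(A_j)$ and the values of $V$, and extend the coupling to $\rho$ by gluing. Since $\E[\rho]=\mu$ and $\E[S\rho]=0$, we get $\E\int\Psi\,d(\rho-\mu)=\E\langle V,W\rangle\ge0$. Under this coupling,
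\begin{equation}\label{eq:weak}
I^\varepsilon(\rho)-D^\varepsilon(\Psi)\ge\varepsilon\E[\KL{\rho}{\rho_\Psi}],
\end{equation}
where the right side is zero if $\varepsilon=0$. In particular, $\sD^\varepsilon(\kappa)\le\sT^\varepsilon(\kappa)$.

We also record that a $t$-Gaussian variable $\zeta$ satisfies
\begin{equation}\label{eq:L1L2}
\|\zeta\|_2\le C_t\|\zeta\|_1.
\end{equation}
Indeed, for $\zeta\neq0$ there is a standard normal $G$ with $\sqrt t\|\zeta\|_2\le\E[\zeta G]\le A\|\zeta\|_1+\|\zeta\|_2\|G1_{\{|G|>A\}}\|_2$, and we take $A$ large.

\subsection{A finite-dimensional problem}
Put $\tilde S:=(1,S)$, $q:=1+s+p$ and $x_i:=(\tilde S_i,\xi_i)\in\R^q$. Let $\bX$ be the matrix with rows $x_i^\top$.

\begin{lemma}\label{lem:design}
The variables $\|\bX\|_\op^2/n$ are uniformly integrable. There are $C,\delta>0$ such that, with probability tending to one, $\|\bX\|_\op\le C\sqrt n$ and
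\begin{equation}\label{eq:smallball}
\#\{i:|\langle\theta,x_i\rangle|\ge\delta\|\theta\|\}\ge\delta n\quad\text{for all }\theta\in\R^q.
\end{equation}
\end{lemma}

\begin{proof}
The matrix with rows $\xi_i^\top$ has operator norm at most $C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{V18}. The remaining block has squared norm at most $\sum_i\|\tilde S_i\|^2$. This proves the claims about $\|\bX\|_\op$.

Let $\theta=(\theta_0,\theta_1)\in\R^{1+s}\times\R^p$ be a unit vector. The uniform law of large numbers for $\min(|\langle\theta_0,\tilde S\rangle|,1)$ gives (\ref{eq:smallball}) when $\theta_1=0$. By the norm bound and Markov's inequality, it persists with a smaller $\delta$ whenever $\|\theta_1\|\le\delta_1$, for some $\delta_1>0$.

Suppose $\|\theta_1\|>\delta_1$. A combination with unit coefficient vector of independent variables with densities at most $C$ has density at most $\sqrt2C$ \cite[Theorem 1.2]{RV15}. So the variables $\langle\theta,x_i\rangle$ have uniformly bounded densities. Put $\alpha:=(1-\kappa)/3$. For small $t$, the probability that at least $(1-2\alpha)n$ of them lie in $[-2t,2t]$ is at most $2^n(C't)^{(1-2\alpha)n}$. These $\theta$ have a net of mesh $t\sqrt\alpha/C$ with at most $(C''/t)^q$ points. Since $1-2\alpha>\kappa$, the union bound over the net tends to zero for a small fixed $t$. Passing from a net point to $\theta$ changes at most $\alpha n$ of the values by more than $t$. So at least $\alpha n$ values exceed $t$ in modulus.
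\end{proof}

Fix $\varepsilon>0$ and a Borel partition $A_1,\dots,A_k$ with masses $\mu_j>0$ and barycenters $\bar u_j$. For $v\in\R^k$ and $\Theta\in\R^{q\times k}$, define
\[
\ell(y,v):=\varepsilon\log\sum_j\mu_je^{(v_j+\langle\bar u_j,y\rangle)/\varepsilon}-\sum_j\mu_jv_j,\qquad L_\lambda(\Theta):=\E_n[\ell(Y_i,\Theta^\top x_i)]+\frac\lambda2\|\Theta\|^2.
\]
Derivatives of $\ell$ are taken in $v$. The function is convex, $\|\nabla\ell\|\le2$, and its second and third derivatives are bounded uniformly in $y$. For $\lambda>0$, let $\hat\Theta$ minimize $L_\lambda$. Denote its first $1+s$ rows by $\hat\Theta_0$ and the others by $\hat\Theta_1$.

Given $\Theta_0\in\R^{(1+s)\times k}$ and positive semidefinite $k\times k$ matrices $K,\Gamma$, take $H\sim\mathcal N(0,K)$ independent of $Z$ and define $(V,W)$ by
\begin{equation}\label{eq:prox}
V=H-\Gamma W,\qquad W=\nabla\ell(Y,\Theta_0^\top\tilde S+V).
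\end{equation}
A solution is found by minimizing $\ell(Y,\Theta_0^\top\tilde S+H-\Gamma^{1/2}t)+\|t\|^2/2$ over $t$. It is unique because $\nabla\ell$ is monotone. Since $W$ is bounded, the solution is therefore continuous in $(Z,H,\Theta_0,\Gamma)$. With $F:=\nabla^2\ell(Y,\Theta_0^\top\tilde S+V)$, we have $\partial W/\partial H=F(I+\Gamma F)^{-1}$, a symmetric matrix between $0$ and $F$. Let $J$ be its expectation, and consider the equations
\begin{equation}\label{eq:system}
\E[\tilde SW^\top]=-\lambda\Theta_0,\qquad\E[VW^\top]=-\lambda K,\qquad\Gamma(J+\lambda I)=\kappa I.
\end{equation}
The last one makes $\Gamma$ invertible. Gaussian integration by parts gives $\E[HW^\top]=KJ$, so the last two imply
\begin{equation}\label{eq:key}
\Gamma\,\E[WW^\top]\,\Gamma=\kappa K.
\end{equation}

\begin{proposition}\label{prop:cavity}
System (\ref{eq:system}) has a solution, and $\Theta_0$, $K$ and the law of $(Z,V)$ are the same for all solutions. In probability, $\hat\Theta_0\to\Theta_0$, $\hat\Theta_1^\top\hat\Theta_1\to K$, the largest row norm of $\hat\Theta_1$ tends to zero, and the empirical law of $(Z_i,\hat\Theta_1^\top\xi_i)$ converges in $\mathsf W_2$ to the law of $(Z,V)$.
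\end{proposition}

\begin{proof}
\underline{Step 1: uniqueness.} Take two solutions, the second marked by primes. Let $\mathcal M$ be the compact convex set of possible cross-covariances $M=\E[HH'^\top]$. For $M\in\mathcal M$, let $(H,H')$ be jointly Gaussian and independent of a common $Z$. By (\ref{eq:key}), the continuous map $M\mapsto\kappa^{-1}\Gamma\E[WW'^\top]\Gamma'$ sends $\mathcal M$ into itself. (It is a two-solution version of the covariance recursion used in message passing \cite{DM16}.) Choose a fixed point $M$ by Brouwer's theorem. Then
\[
\E[VW'^\top]=MJ'-\kappa M\Gamma'^{-1}=-\lambda M,
\]
and likewise $\E[V'W^\top]=-\lambda M^\top$. Monotonicity of $\nabla\ell$ now gives
\[
0\le\E\langle(\Theta_0-\Theta_0')^\top\tilde S+V-V',W-W'\rangle=-\lambda\|\Theta_0-\Theta_0'\|^2-\lambda\E\|H-H'\|^2.
\]
So $\Theta_0=\Theta_0'$ and $H=H'$. Also $\E\|\Gamma W-\Gamma'W'\|^2=\kappa\E\|H-H'\|^2=0$, so $V=V'$.

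\underline{Step 2: leaving out a covariate.} Minimize $L_\lambda$ with row $j$ of $\Theta_1$ set to zero. The minimizer is independent of $(\xi_{ij})_{i\le n}$. The gradient of $L_\lambda$ there is supported on that row and equals $\E_n[\xi_{ij}w_i]$, where the $w_i$ are bounded and independent of $(\xi_{ij})_{i\le n}$. By strong convexity, the norm of row $j$ of $\hat\Theta_1$ has fourth moment $O(n^{-2})$. A union bound shows that the largest row norm tends to zero.

\underline{Step 3: leaving out an observation.} Let $\sX_i$ be the linear map $w\mapsto x_iw^\top$, so that $\sX_i^*\Theta=\Theta^\top x_i$. Put $V_i:=\hat\Theta_1^\top\xi_i$, and let $W_i,F_i$ be the gradient and Hessian of $\ell$ at $(Y_i,\hat\Theta^\top x_i)$. Define
\[
\calH:=\E_n[\sX_iF_i\sX_i^*]+\lambda I,\qquad\hat\Gamma:=n^{-1}\tr_q\calH^{-1},
\]
where $\tr_q$ is the partial trace over the first factor of $\R^q\otimes\R^k$. From now on, primes denote the same objects for $L_\lambda$ with the term $i=1$ removed. They are independent of $(Z_1,\xi_1)$. The first-order condition and strong convexity give
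\[
\|\hat\Theta'\|\le\frac{2\|\bX'\|_\op}{\lambda\sqrt n},\qquad\|\hat\Theta-\hat\Theta'\|\le\frac{2\|x_1\|}{\lambda n}.
\]
Put $H_1:=\hat\Theta_1'^\top\xi_1$. Then $\|V_1\|\le\|H_1\|+2\|x_1\|\|\xi_1\|/(\lambda n)$. By Lemma \ref{lem:design} and sub-Gaussianity of $\xi_1$, the variables $\|V_1\|^2$ are uniformly integrable.

Let $\Gamma_1:=n^{-1}\sX_1^*\calH'^{-1}\sX_1$. The terms involving $\tilde S_1$ are $o_P(1)$. The others are quadratic forms in $\xi_1$ with conditional variance $O(1/n)$. Hence $\Gamma_1=\hat\Gamma'+o_P(1)$. Define $w$ and $\Delta$ by
\[
w=\nabla\ell(Y_1,\hat\Theta'^\top x_1-\Gamma_1w),\qquad\Delta:=-n^{-1}\calH'^{-1}\sX_1w.
\]
Then $\|\Delta\|=O_P(n^{-1/2})$, so $\sum_i\|\Delta^\top x_i\|^2=O_P(1)$. For $i\ge2$, each entry of $\sX_i^*\calH'^{-1}\sX_1$ is the inner product of $x_1$ with an independent vector of norm at most $\|\bX'\|_\op/\lambda$. Therefore
\[
\max_{i\ge2}\|\Delta^\top x_i\|=O_P\big(\sqrt{(\log n)/n}\big).
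\]
In the expansion of $\nabla L_\lambda(\hat\Theta'+\Delta)$, the linear term $\calH'\Delta$ cancels the contribution $n^{-1}\sX_1w$ of the first observation. What remains is $n^{-1}\sum_{i\ge2}x_ie_i^\top$ with $\|e_i\|\le C\|\Delta^\top x_i\|^2$. Its norm is at most $n^{-1}\|\bX\|_\op(\sum_{i\ge2}\|e_i\|^2)^{1/2}=O_P(\sqrt{\log n}/n)$. By strong convexity, $\|\hat\Theta-\hat\Theta'-\Delta\|$ has the same order. Consequently,
\begin{equation}\label{eq:loo}
V_1=H_1-\Gamma_1w+o_P(1),\qquad\max_{i\ge2}\|(\hat\Theta-\hat\Theta')^\top x_i\|=o_P(1).
\end{equation}
The second relation gives $\|\calH-\calH'-n^{-1}\sX_1F_1\sX_1^*\|_\op=o_P(1)$. The last matrix in this expression has rank at most $k$, so $\hat\Gamma=\hat\Gamma'+o_P(1)$. The Woodbury identity gives
\begin{equation}\label{eq:woodbury}
n^{-1}\sX_1^*\calH^{-1}\sX_1F_1=\hat\Gamma F_1(I+\hat\Gamma F_1)^{-1}+o_P(1).
\end{equation}
The error is bounded by $C(1+\|x_1\|^2/n)$, so it also tends to zero in mean.

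\underline{Step 4: the limit.} Let $P_n$ be the empirical law of $(Z_i,V_i)$ and put $\omega_n:=(\hat\Theta_0,\hat\Theta_1^\top\hat\Theta_1,\hat\Gamma,P_n)$. By Step 3 and exchangeability, $\omega_n$ is tight, with the $\mathsf W_2$ topology on its last coordinate. Along a subsequence, let $\omega_n\to\omega=(\Theta_0,K,\Gamma,P)$ in law.

The distance between $\omega_n$ and $\omega_n'$ tends to zero in probability when the last coordinate carries the bounded Lipschitz metric. By Step 2 and Lyapunov's theorem, $H_1$ is asymptotically Gaussian given the other observations. So (\ref{eq:loo}) shows that $(\omega_n,Z_1,V_1)\to(\omega,Z,V)$ in law, where, given $\omega$, the pair $(Z,V)$ is defined by (\ref{eq:prox}). For bounded continuous $a$ and $b$, exchangeability gives
\[
\E[a(\omega_n)b(Z_1,V_1)]=\E\Big[a(\omega_n)\int b\,dP_n\Big].
\]
Passing to the limit shows that $P$ is the conditional law of $(Z,V)$ given $\omega$.

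The first-order condition for $\hat\Theta$ yields $\E_n[\tilde S_iW_i^\top]=-\lambda\hat\Theta_0$ and $\E_n[V_iW_i^\top]=-\lambda\hat\Theta_1^\top\hat\Theta_1$. Applying $n^{-1}\tr_q$ to $I=\calH^{-1}\calH$ and using (\ref{eq:woodbury}) for each index, we also get
\[
(q/n)I=\E_n[\hat\Gamma F_i(I+\hat\Gamma F_i)^{-1}]+\lambda\hat\Gamma+o_P(1).
\]
These three relations pass to the limit, so $(\Theta_0,K,\Gamma)$ almost surely solves (\ref{eq:system}). By Step 1, $(\Theta_0,K,P)$ is deterministic and does not depend on the subsequence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}
\underline{Step 1: approximation.} Choose finite partitions, indexed by $m$, with cells of positive mass and
\[
\eta_m^2:=\int\|u-\bar u\|^2\,d\mu(u)\to0,
\]
where $\bar u$ is the barycenter of the cell containing $u$. If $\varepsilon>0$, put $\varepsilon_m:=\varepsilon$. If $\varepsilon=0$, choose $\varepsilon_m>0$ with $\varepsilon_m\log(1/\min_j\mu_j)\to0$. We apply the preceding subsection with these data. Constants $C_m$ below do not depend on $n$ or $\lambda$. We take $\lambda=\lambda_m$ so small that $\lambda_mC_m\to0$ for each of them, and $o_m(1)$ denotes deterministic quantities tending to zero as $m\to\infty$.

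Adding one vector to all columns of $\Theta$ does not change $L_0$. If $\sum_j\mu_jv_j=0$, then
\[
\ell(y,v)\ge(\min_j\mu_j)\max_j|v_j|-C_m(1+\|y\|).
\]
By (\ref{eq:smallball}), with probability tending to one, $L_0$ therefore has a minimizer $\Theta^*$ of norm at most $C_m$. On this event,
\begin{equation}\label{eq:ridge}
\|\hat\Theta\|\le\|\Theta^*\|\le C_m,\qquad0\le L_0(\hat\Theta)-L_0(\Theta^*)\le\lambda C_m.
\end{equation}
In particular, $\|\Theta_0\|^2+\tr K\le C_m$.

Let $\rho_i^\Theta$ have $\mu$-density proportional to $\exp\{((\Theta^\top x_i)_j+\langle\bar u_j,Y_i\rangle)/\varepsilon_m\}$ on $A_j$. For every feasible family in (\ref{eq:emp}), the Gibbs identity reads
\begin{equation}\label{eq:gibbsn}
\E_n\Big[\int c(\bar u,Y_i)\,d\rho_i+\varepsilon_m\KL{\rho_i}{\mu}\Big]=-L_0(\Theta)+\varepsilon_m\E_n[\KL{\rho_i}{\rho_i^\Theta}].
\end{equation}
The equation $\nabla L_0(\Theta^*)=0$ says that $(\rho_i^{\Theta^*})$ is feasible. So the left side has minimum $-L_0(\Theta^*)$.

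Replacing $u$ by $\bar u$ changes the cost of a feasible family by at most $\eta_m\E_n[\|Y_i\|^2]^{1/2}$. Averaging each $\rho_i$ within cells, in proportion to $\mu$, preserves feasibility and the discretized cost, and leaves relative entropy at most $\log(1/\min_j\mu_j)$. Hence, for $\varepsilon=0$ as well as $\varepsilon>0$, we have $|\sT_n^\varepsilon+L_0(\hat\Theta)|\le o_m(1)$ with probability tending to one. By Proposition \ref{prop:cavity},
\begin{equation}\label{eq:tm}
\lim_{n\to\infty}\Prob\big(|\sT_n^\varepsilon-t_m|\le o_m(1)\big)=1,\qquad t_m:=-\E[\ell(Y,\Theta_0^\top\tilde S+V)].
\end{equation}

\underline{Step 2: a dual field.} For $\theta\in\R^k$, write $V_\theta:=\langle\theta,V\rangle$, and similarly for $H$ and $W$. By (\ref{eq:key}), $\|V_\theta-H_\theta\|_2^2=\kappa\|H_\theta\|_2^2$. Thus $V_\theta=0$ if $H_\theta=0$, and
\[
2\E[V_\theta H_\theta]=\|V_\theta\|_2^2+(1-\kappa)\|H_\theta\|_2^2\ge2\sqrt{1-\kappa}\,\|V_\theta\|_2\|H_\theta\|_2.
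\]
So $V$ is $(1-\kappa)$-Gaussian. For $u\in A_j$, put
\[
\Psi_m(u):=(\Theta_0^\top\tilde S+V)_j-\frac{\|u-\bar u\|^2}{2\eta_m},
\]
where $\eta_m$ is replaced by $1/m$ if it vanishes. Since $\langle u-\bar u,y\rangle\le\|u-\bar u\|^2/(2\eta_m)+\eta_m\|y\|^2/2$, we obtain $D^\varepsilon(\Psi_m)\ge t_m-o_m(1)$. For $\varepsilon=0$ we also use that the soft minimum over cells exceeds the minimum by at most $\varepsilon_m\log(1/\min_j\mu_j)$. Thus $\limsup_mt_m\le\sD^\varepsilon(\kappa)$.

\underline{Step 3: an admissible measure.} Put $\rho_m:=\sum_j(\mu_j+W_j)\mu(\cdot\mid A_j)$, and let $\zeta_m(\varphi):=\int\varphi\,d(\rho_m-\mu)$. By the first equation in (\ref{eq:system}), $\E[\rho_m]\le2\mu$ for large $m$, and $\E[\tilde S\zeta_m(\varphi)]\to0$ for bounded $\varphi$. By (\ref{eq:gibbs}) and (\ref{eq:system}),
\[
\E\Big[\int c(\bar u,Y)\,d\rho_m+\varepsilon_m\KL{\rho_m}{\mu}\Big]=t_m-\lambda(\|\Theta_0\|^2+\tr K),
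\]
so $I^\varepsilon(\rho_m)\le t_m+o_m(1)$.

The projection of $W_\theta$ onto the span of $H$ is $\langle J\theta,H\rangle=\kappa\langle\Gamma^{-1}\theta,H\rangle-\lambda H_\theta$. By (\ref{eq:key}), the first term has norm $\sqrt\kappa\|W_\theta\|_2$. So the projection $G_m(\varphi)$ of $\zeta_m(\varphi)$ satisfies
\[
\big|\|G_m(\varphi)\|_2-\sqrt\kappa\|\zeta_m(\varphi)\|_2\big|\le\lambda C_m\sup|\varphi|\to0.
\]
Take bounded continuous functions $\varphi_1,\varphi_2,\dots$ that are dense in $L^2(\mu)$. The sequence $(Z,\rho_m,(G_m(\varphi_l))_l)$ is tight. Let $(Z,\rho,(G_l)_l)$ be a limit in law along a subsequence on which $t_m$ tends to its limit inferior. The $G_l$ span a Gaussian space $\calG$ independent of $Z$.

The relevant second moments converge, because each variable is bounded or Gaussian with bounded variance. Hence $G_l=P_\calG\int\varphi_l\,d(\rho-\mu)$, and (\ref{eq:R2}) is an equality on the span of these scores. Also $\E[\rho]=\mu$ and $\E[S\rho]=0$. Since $\|\int\varphi\,d\rho\|_2\le\|\varphi\|_{L^2(\mu)}$, the equality extends to all $\varphi\in L^2(\mu)$. So $\rho$ is admissible.

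The transport costs converge, because $\E[\rho_m]\le2\mu$ allows us to truncate $u$ uniformly in $L^2$. Relative entropy is nonnegative and lower semicontinuous. Together with weak duality, this gives
\[
\limsup_mt_m\le\sD^\varepsilon(\kappa)\le\sT^\varepsilon(\kappa)\le I^\varepsilon(\rho)\le\liminf_mt_m.
\]
All these quantities agree, and (\ref{eq:tm}) completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:fit}}
Let $\rho$ be any minimizer of (\ref{eq:primal}). Since $D^\varepsilon(\Psi_m)\to I^\varepsilon(\rho)$, inequality (\ref{eq:weak}) and Pinsker's inequality show that $(Z,\rho_{\Psi_m})\to(Z,\rho)$ in law. This proves uniqueness.

Put $\hat b:=(\hat f,\hat g_S,\hat g_\xi)$. Let $b_m:\R^{d_y}\to\R^q$ be the step function given by the columns of $\hat\Theta$, centered under $\mu$, and let $r_{m,i}$ be the density of $\rho_i^{\hat\Theta}$. In Steps 1 and 2 we work on the events of Lemma \ref{lem:design} and (\ref{eq:ridge}), and we also require $\E_n\|Y_i\|^2\le\E\|Y\|^2+1$. For fixed $m$, this has probability tending to one. Constants $C$ do not depend on $m$ or $n$.

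\underline{Step 1: an envelope.} Both families of densities have the form
\[
\varepsilon\log r_i(u)=\langle b(u),x_i\rangle+h_i+\langle\tilde u,Y_i\rangle,\qquad\int b\,d\mu=0,
\]
with $(b,\tilde u)=(\hat b,u)$ or $(b_m,\bar u)$. Jensen's inequality gives $h_i\le0$. The mean $\E_n[h_i]$ equals $\sT_n^\varepsilon$ or $-L_0(\hat\Theta)$, so $\E_n|h_i|\le C$. Moreover, $\E_n[x_ir_i(u)]=\E_n[x_i]+e(u)$, where $e=0$ in the first case and $\|e\|(1+\|b\|)\le\lambda C_m\le1$ in the second, for large $m$.

In particular $\E_n[(\log r_i(u))^+]\le\E_n[r_i(u)]\le2$, and therefore
\[
\E_n[\langle b(u),x_i\rangle^+]\le C(1+\|\tilde u\|).
\]
Put $y(u):=\E_n[r_i(u)\|Y_i\|]$. By Cauchy--Schwarz, $\int y^2\,d\mu\le C$. From $r\log r\ge-1$ and $h_i\le0$ we get
\[
-\varepsilon\le\varepsilon\E_n[r_i(u)\log r_i(u)]\le\E_n\langle b(u),x_i\rangle+1+\|\tilde u\|y(u).
\]
Using $|t|=2t^+-t$ and (\ref{eq:smallball}), we conclude that
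\[
\delta^2\|b(u)\|\le\E_n|\langle b(u),x_i\rangle|\le C(1+\|\tilde u\|)(1+y(u)).
\]
The functions $\|\tilde u\|^2$ are uniformly $\mu$-integrable. Hence so are $\|\hat b\|$ and $\|b_m\|$, uniformly in $m$, $n$ and the sample. Also $\E_n\int|\log r_i|\,d\mu\le C$.

\underline{Step 2: comparison.} Apply (\ref{eq:gibbsn}) to $(\hat\rho_i)$ and $\hat\Theta$. The left side is within $o_m(1)$ of $-L_0(\hat\Theta)$. By Pinsker's inequality,
\begin{equation}\label{eq:close1}
\E_n\|\hat r_i-r_{m,i}\|_{L^1(\mu)}\le o_m(1).
\end{equation}
Let $u,u'\sim\mu$ and a uniform index $i$ be independent. Since $\log\hat r_i(u)$ is bounded in $L^1$, (\ref{eq:close1}) implies that $\log\hat r_i(u)-\log r_{m,i}(u)\to0$ in measure as $m\to\infty$, uniformly in $n$ and the sample. The same is true of $\langle u-\bar u,Y_i\rangle$.

Put $d_m:=\hat b-b_m$. Subtracting the values at $u$ and $u'$ removes the terms $h_i$, and shows that $\langle d_m(u)-d_m(u'),x_i\rangle\to0$ in measure. By (\ref{eq:smallball}), $\|d_m(u)-d_m(u')\|\to0$ in measure. By Step 1, this convergence also holds in $L^1(\mu\otimes\mu)$. Since $\int d_m\,d\mu=0$,
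\begin{equation}\label{eq:close2}
\int\|\hat b-b_m\|\,d\mu\le o_m(1).
\end{equation}

\underline{Step 3: convergence.} Consider the following statistics, each with values in a complete metric space:
\begin{itemize}
\item $(\hat f,\hat g_S)$, in $L^1(\mu)$;
\item the empirical law in (ii), in the bounded Lipschitz metric;
\item the empirical law of $(Z_i,\langle\hat\beta_\varphi,\xi_i\rangle)$, in $\mathsf W_2$;
\item the numbers $\|\hat\beta_\varphi\|$ and $\max_j|\hat\beta_{\varphi,j}|$.
\end{itemize}
By (\ref{eq:close1}), (\ref{eq:close2}) and $\|\bX\|_\op\le C\sqrt n$, each is within $o_m(1)$ of its analogue for $(b_m,r_{m,i})$, with probability tending to one. For fixed $m$, Proposition \ref{prop:cavity} gives the analogue a deterministic limit. These limits therefore form a Cauchy sequence in $m$, and the original statistic converges in probability to the limit of that sequence.

This defines $f$, $g$ and the law of $(Z,r,V)$. It proves (i), (ii), square integrability of $V_\varphi$, and the last limit in (iii). The law of $(Z,r\mu)$ is the limit of the laws of $(Z,\rho_m)$, so $r\mu$ is a minimizer by the proof of Theorem \ref{thm:value}.

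Each $\rho_m$ has the form (\ref{eq:density}), with $\bar u$ in place of $u$ in the cost. Use Skorokhod's representation and, for each realization, pass to a subsequence along which the densities and exponents converge $\mu$-a.e. The normalizing factors then converge. Their limit is finite and positive because $r$ is a probability density. This proves (\ref{eq:density}).

\underline{Step 4: the identities in (iii).} Let $\mathbf1:=(1,\dots,1)\in\R^k$. Since $F\mathbf1=0$, we have $J\mathbf1=0$, so $\Gamma=\kappa(J+\lambda I)^{-1}$ preserves $\mathbf1^\perp$. Let $\gamma$ be its largest eigenvalue on that subspace. The argument $\Theta_0^\top\tilde S+V$ of $\ell$ is bounded in $L^2$ uniformly in $\lambda$. So, with probability at least $(1+\kappa)/2$, we have $F\succeq C_m^{-1}I$ on $\mathbf1^\perp$. There $F(I+\Gamma F)^{-1}=(F^{-1}+\Gamma)^{-1}$, and hence
\[
\frac\kappa\gamma\ge\frac{1+\kappa}{2(C_m+\gamma)}.
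\]
Thus $\gamma\le2\kappa C_m/(1-\kappa)$, uniformly in $\lambda$.

Integrating $b_m$ against $\varphi$ corresponds to the vector $\theta\in\mathbf1^\perp$ with $\theta_j=\int_{A_j}(\varphi-\int\varphi\,d\mu)\,d\mu$. Equations (\ref{eq:prox})--(\ref{eq:key}) give
\[
\E[\tilde SV_\theta]=\lambda\Theta_0\Gamma\theta,\qquad\E[V_\theta^2]=(1-\kappa)\theta^\top K\theta+2\lambda\theta^\top K\Gamma\theta.
\]
The terms containing $\lambda$ are $o_m(1)$. By Step 3, the left sides converge to $\E[\tilde SV_\varphi]$ and $\E[V_\varphi^2]$, while $\theta^\top K\theta$ converges to the limit of $\|\hat\beta_\varphi\|^2$.\qed

\subsection{Proof of Corollary \ref{cor}}
If $\rho$ is admissible, then $\E[\rho\mid Z]$ defines a feasible population coupling. By convexity, its objective is at most $I^\varepsilon(\rho)$. If $\rho$ is a function of $Z$, all its Gaussian projections vanish, and (\ref{eq:R2}) forces $\rho=\mu$.

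(i) Let $\rho$ be optimal. If the two values agree, strict convexity of relative entropy makes $\rho$ a function of $Z$. Then $\rho=\mu$, and $\mu\otimes\nu$ solves the population problem. If $V=0$, then (\ref{eq:density}) again makes $\rho$ a function of $Z$, so $\rho=\mu$. In that case $c(u,Y)-f(u)-\langle g(u),S\rangle$ is constant in $u$. All feasible couplings with finite relative entropy then have the same transport cost, so $\mu\otimes\nu$ is again optimal.

(ii) If $\mu(A)>0$, then (\ref{eq:L1L2}) gives $\|\rho(A)/\mu(A)-1\|_2\le2C_\kappa$. Take refining finite partitions that generate the Borel sets. The ratios $\rho(A)/\mu(A)$ on their cells form a martingale bounded in $L^2(\Prob\otimes\mu)$, and its limit is a density of $\rho$. For the last claim, apply this to a minimizer of (\ref{eq:primal}).\qed

\section{Proofs for Section \ref{sec:gauss}}\label{sec:proofgauss}
\subsection{Proof of Theorem \ref{thm:gauss}}
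By scaling, assume $\tr\Sigma=1$, and put $\sigma(u):=(u^\top\Sigma u)^{1/2}$. We have $m_--m_+=\tau$, and integration by parts gives $\mathrm{Var}((N-\tau)^+)=\kappa-m_+m_-$. Define $a,b>0$ by $a^2=m_+m_-/\kappa$ and $a^2+b^2=1$. Then
\[
\mathrm{Var}((N-\tau)^+)=\kappa b^2,\qquad\sg:=\sg(\kappa)=\frac{m_-}a=\frac{a\kappa}{m_+}.
\]

\underline{Step 1: the inequality.} Suppose $w\ge0$, $\E[w]=1$, and $w-1$ is $\kappa$-Gaussian. Let $\zeta$ be a standard normal function of $Y$. We claim that $\E[w\zeta]\le\sg$, and we may assume $w\not\equiv1$. There is a standard normal $G$, independent of $Y$, with $\E[wG]\ge\sqrt\kappa\|w-1\|_2$. With $N=a\zeta+bG$, Cauchy--Schwarz gives
\[
a\E[w\zeta]+b\sqrt\kappa\|w-1\|_2-\tau\le\E[w(N-\tau)^+]\le m_++b\sqrt\kappa\|w-1\|_2,
\]
which proves the claim.

For admissible $\rho$, apply the claim to $w=\rho(A_j)/\mu_j$, using the partitions of Section \ref{sec:proof}. By Jensen's inequality,
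\[
-I^0(\rho)\le\sg\sum_j\mu_j\sigma(\bar u_j)+\eta_m\le\sg+\eta_m.
\]
Thus $\sT^0(\kappa)\ge-\sg$.

\underline{Step 2: a nearly admissible field.} For $u\ne0$, let $\zeta(u):=\langle u,Y\rangle/\sigma(u)$, and let $\varrho(u,v)$ be the correlation kernel of this process. Let $\psi(t)$ be the correlation of $(N-\tau)^+$ and $(N'-\tau)^+$ when the jointly standard normal $N,N'$ have correlation $t$. By the Hermite expansion, $\psi$ is a power series with nonnegative coefficients, $\psi(0)=0$ and $\psi(1)=1$. Gaussian differentiation gives, for $|t|<1$,
\[
0\le b^2\psi'(t)=\Prob(N>\tau,N'>\tau)/\kappa<1.
\]
So, for each $t\in[-1,1]$, the map $x\mapsto\psi(a^2t+b^2x)$ strictly decreases distances on the compact interval $[-1,1]$. Its iterates converge to a unique fixed point $\chi(t)$. Uniqueness makes $\chi$ continuous, and $\chi(1)=1$.

Start the iteration at $x=t$. Since $|\psi(x)|\le|x|$, we get $|\chi(t)|\le|t|$. By the Schur product theorem, each iterate applied to $\varrho$ is a positive semidefinite kernel, and hence so is $\chi\circ\varrho$.

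Let $G$ be a measurable centered Gaussian process with covariance $\chi\circ\varrho$, independent of $Y$. Put
\[
r(u):=\frac{(a\zeta(u)+bG(u)-\tau)^+}{m_+}.
\]
Then $\E[r(u)]=1$ and $\E[r(u)\zeta(u)]=\sg$. By the fixed-point equation,
\[
\mathrm{Cov}(r(u),r(v))=\frac{\kappa b^2}{m_+^2}\chi(\varrho(u,v)).
\]
By integration by parts, the projection of $r(u)-1$ onto the closed span of $G$ is $(\kappa b/m_+)G(u)$. Its covariance is exactly $\kappa$ times that of $r$. So the integrals $\int_A(r-1)\,d\mu$ form a $\kappa$-Gaussian family.

The mass $M:=\int r\,d\mu$ need not equal one. However, as $\|\Sigma\|_\op\to0$, we have $\sigma\to1$ in $L^2(\mu)$ and $\iint(u^\top\Sigma v)^2\,d\mu\,d\mu=\tr\Sigma^2\to0$. Therefore
\[
\mathrm{Var}(M)\le C_\kappa\iint|\varrho|\,d\mu\,d\mu\to0,\qquad\E\int c(u,Y)r(u)\,d\mu(u)\to-\sg.
\]

\underline{Step 3: comparison with the dual.} Fix $\delta\in(0,1)$. By Theorem \ref{thm:value}, there is a dual field with $D^0(\Psi)\ge\sT^0(\kappa)-\delta$. Center $f$ and $V$ under $\mu$, which preserves the class of dual fields and the objective. Then $h_\Psi\le0$ and $\E[h_\Psi]=D^0(\Psi)\ge-\sg-1$. Since $\Psi\le c-h_\Psi$,
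\[
\E\int|\Psi|\,d\mu=2\E\int\Psi^+\,d\mu\le2(\sg+2).
\]
Each $\Psi(u)-\E[\Psi(u)]$ is $(1-\kappa)$-Gaussian. So (\ref{eq:L1L2}) yields $\int\|c(u,Y)-\Psi(u)\|_2\,d\mu(u)\le C_\kappa$, uniformly in $d_y$ and $\Sigma$.

By Lemma \ref{lem:couple}, we can couple $r$ and $\Psi$ with a common $Y$ so that $\E\int\Psi r\,d\mu\ge0$. On the event $\{M\le1+\delta\}$, we have $\int(c-\Psi)r\,d\mu\ge Mh_\Psi\ge(1+\delta)h_\Psi$. On its complement we use H\"older's inequality and $\|r(u)\|_4\le C_\kappa$. This gives
\[
\E\int cr\,d\mu\ge\E\int(c-\Psi)r\,d\mu\ge(1+\delta)(\sT^0(\kappa)-\delta)-C_\kappa\Prob(M>1+\delta)^{1/4}.
\]
Let $\|\Sigma\|_\op\to0$ and then $\delta\to0$. By Step 2, $\limsup\sT^0(\kappa)\le-\sg$, which matches Step 1.\qed

\end{document}
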